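# Optimal coverage error of pointwise confidence bounds for the error distribution in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Residual bootstrap confidence bounds for the error distribution function $F$ in nonparametric regression have asymptotically correct level. We determine how fast the level of a bound for $F(y)$, at a fixed point $y$, can converge. We assume a univariate random design with positive Lipschitz density and a regression function with bounded second derivative. The errors have a bounded fourth moment and a Lipschitz density that is positive at $y$. Every one-sided bound that is root-$n$ accurate, uniformly in the regression function, has worst-case coverage error at least of order $\delta_n=n^{-3/10}(\log n)^{-6/5}$, whether or not it uses resampling. For two-sided intervals that uniformly have the usual normal limit, the order is $\delta_n^2$. A bias-corrected estimator attains both orders, logarithms included. The Nadaraya–Watson residual bootstrap, smoothed or not, has worst-case one-sided coverage error of larger order than $n^{-1/6}$ under the standard bandwidth conditions.

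AMS Classification: 62G15, 62G09, 62G08, 62C20

Keywords and Phrases: coverage error, minimax lower bound, residual bootstrap, residual empirical process

Running title: Optimal coverage error

## 1 Introduction

The error distribution $F$ of a nonparametric regression model can be estimated at the parametric rate, although the regression function cannot; see Akritas and Van Keilegom (2001) and Müller, Schick and Wefelmeyer (2004). The limit law involves the error density, so critical values are usually obtained by resampling. Neumeyer (2006), following work of Koul and Lahiri (1994) on linear models, proved that the smooth residual bootstrap is consistent. Her Corollary 3.3 states that the nominal level is attained up to a term $o(1)$. Neumeyer and Van Keilegom (2019) showed that the smoothing can be dropped. Neither consistency theorem comes with a rate.

In regular parametric problems the corresponding term is $O(n^{-1/2})$ for one-sided bounds and $O(n^{-1})$ for symmetric intervals, and resampling can reduce it further [Hall (1992)]. Worst-case coverage errors were studied by Hall and Jing (1995) for a population mean. Calonico, Cattaneo and Farrell (2022) found the optimal order for the value of a regression function, within a class of Wald-type intervals. For the error distribution we know of no bound on the coverage error that applies to all procedures.

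The purpose of this paper is to find out how far the term $o(1)$ can be improved for inference on $F(y)$ at a fixed $y$. We work with uniform versions of Neumeyer's smoothness assumptions (A.1–2 below), put

$$\delta_n=n^{-3/10}(\log n)^{-6/5},$$

and obtain three results.

1. Under her conditions on the regression bandwidth $h$, the worst-case one-sided coverage error of the residual bootstrap is at least of order $\sqrt n\,h^2\gg n^{-1/6}$. Smoothing the residuals does not help.
2. No one-sided bound that is root-$n$ accurate, uniformly in the regression function, has worst-case coverage error $o(\delta_n)$. No two-sided interval that uniformly has the usual normal limit has worst-case coverage error $o(\delta_n^2)$.
3. The orders $\delta_n$ and $\delta_n^2$ are attained, with an arbitrarily small increase in asymptotic length.

Thus studentising or iterating the bootstrap cannot even restore the order $n^{-1/2}$. The reason is that the regression function can only be located up to $\rho=(\log n/n)^{2/5}$. We show that the data then carry almost no information on the phase of a ripple in $F$ whose wavelength $\tau$ is a small multiple of $\rho/\log n$. Such a ripple may have height of order $\tau^2$. This does not affect limit distributions, but it moves coverage probabilities by $\sqrt n\,\tau^2\asymp\delta_n$.

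Several of our tools are borrowed. Lower bounds by mixing over a nuisance function appear in Birgé and Massart (1995) and, for error variances, in Wang, Brown, Cai and Levine (2008) and Shen, Gao, Witten and Han (2020). Our use of complex translations resembles that of McBryan and Spencer (1977). Logarithmic gains from unbiased estimation of polynomials are due to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011), and Wu and Yang (2016) for Poisson sampling. We apply this idea across resolution levels and combine it with a split-sample one-step correction [Schick (1986)]. Higher-order bias corrections in semiparametric models were developed by Robins, Li, Tchetgen and van der Vaart (2008).

Section 2 introduces the model and treats the residual bootstrap. Section 3 contains the lower bound and the estimator that attains it. Tests and two-sided intervals are considered in section 4. Section 5 collects auxiliary results, and the main results are proved in section 6.

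## 2 Coverage error of the residual bootstrap

We observe independent and identically distributed pairs $(X_i,Y_i)$ with

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$

A point $y\in\mathbb R$ and a level $\alpha\in(0,1)$ are fixed, and the parameter of interest is $\theta=F(y)$. We write $\phi$, $\Phi$ and $z_p$ for the standard normal density, distribution function and quantiles, and $\ell=\log n$. For $r>0$ and $k=\lceil r\rceil-1$, the norm $\|g\|_{C^r}$ is the sum of $\|g\|_\infty,\dots,\|g^{(k)}\|_\infty$ and the Hölder constant of order $r-k$ of $g^{(k)}$. Let $s>1$, $\beta\ge1$ and $L>\max\{4,\|\phi\|_{C^\beta},1/\phi(y)\}$.

- **A.1** The design has a density $f_X$ on $[0,1]$ with $f_X\ge1/L$ and $\|f_X\|_{C^1}\le L$. The regression function belongs to $\mathcal M=\{m:\|m\|_{C^s}\le L\}$.
- **A.2** The errors are independent of the design, with $E\varepsilon_1=0$ and $E\varepsilon_1^4\le L$. Their distribution function $F$ has a density $f$ with $\|f\|_{C^\beta}\le L$ and $f(y)\ge1/L$.

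Let $\mathcal P(s,\beta)$ be the class of these models. Neumeyer (2006) assumes two derivatives for both $m$ and $F$, which corresponds to $\mathcal P=\mathcal P(2,1)$. The *coverage error* of a confidence set $I_n$ over a class $\mathcal Q$ is

$$\sup_{P\in\mathcal Q}\big|P(\theta\in I_n)-(1-\alpha)\big|,$$

so undercoverage and overcoverage both count. A lower confidence bound $\underline\theta_n$ is identified with $[\underline\theta_n,\infty)$. All procedures may be randomised.

We recall the residual bootstrap. Let $\hat m$ be the Nadaraya–Watson estimator with kernel $K$ and bandwidth $h=h_n$. Let $\hat F_n$ be the empirical distribution function of the residuals $Y_i-\hat m(X_i)$, and put $R_n=\sqrt n(\hat F_n-F)$. The asymptotic variance of $R_n(y)$ is

$$\sigma_F^2=\operatorname{Var}\big(I\{\varepsilon_1\le y\}+f(y)\varepsilon_1\big).$$

A bootstrap error $\varepsilon_i^*$ is a random draw from the centred residuals plus $aZ_i$, where $a=a_n$ and the $Z_i$ are independent copies of a variable $Z$. Its conditional distribution function is denoted by $\tilde F_n$. The estimator $\hat F_n^*$ is computed like $\hat F_n$, from the responses $\hat m(X_i)+\varepsilon_i^*$. Let $c_n^*$ be the conditional $(1-\alpha)$-quantile of $R_n^*(y)=\sqrt n(\hat F_n^*(y)-\tilde F_n(y))$. The bootstrap confidence bound is $\hat F_n(y)-c_n^*/\sqrt n$.

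- **A.3** $K$ is a continuous symmetric probability density that vanishes outside $[-1,1]$. The variable $Z$ is centred and has moments of all orders.
- **A.4** $nh^4\to0$, $nh^{3+\varsigma}\to\infty$ for some $\varsigma>0$, and $0\le a\to0$.

The conditions on $h$ are those of Neumeyer (2006), and $a=0$ gives the non-smooth bootstrap. For $u\ge0$ put $w_K(u)=\int_{-u}^1K(v)\,dv$ and $\mu_K(u)=\int_{-u}^1vK(v)\,dv/w_K(u)$. Let

$$c_K=\int_0^\infty\!\!\int_0^\infty K(u-v)\big(\mu_K(u)-\mu_K(v)\big)\Big(\frac1{w_K(u)}-\frac1{w_K(v)}\Big)du\,dv .$$

**Theorem 2.1** *Assume A.3–4. Let $P_\pm\in\mathcal P$ have uniform design, standard normal errors and $m(x)=\pm x(1-x)$. Then $c_K>0$, and there is a sequence $p_n\to1-\alpha$, the same for both signs, such that*

$$P_\pm\big(R_n(y)\le c_n^*\big)=p_n\mp\Big(\frac{c_K\,\phi(y)\,\phi(z_{1-\alpha})}{\sigma_\Phi}+o(1)\Big)\sqrt n\,h^2 .$$

*In particular, the coverage error of the bootstrap bound over $\mathcal P$ is at least of order $\sqrt n\,h^2\gg n^{-1/6}$.*

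The bootstrap reproduces the boundary bias of $\hat m$ with the wrong constant, whatever the kernel. A related failure for the regression function itself is well known [Härdle and Marron (1991)]. This defect belongs to one procedure. We now turn to a limitation shared by all root-$n$ procedures.

## 3 The optimal coverage error

Put

$$\rho=(\ell/n)^{s/(2s+1)},\qquad \delta_n(s,\beta)=\sqrt n\,(\rho/\ell)^{\beta+1},$$

so that $\delta_n(2,1)=\delta_n$. Let $P_{m,0}$ be the model with uniform design, regression function $m$ and standard normal errors. A bound that ignores the data can have exact coverage, so some accuracy must be required. We call statistics $T_n$ *root-$n$ accurate* if, for some $M<\infty$,

$$\liminf_{n\to\infty}\ \inf_{m\in\mathcal M}P_{m,0}\big(\sqrt n\,|T_n-\theta|\le M\big)>0. \tag{3.1}$$

**Theorem 3.1** *Let $s>1$ and $\beta\ge1$, and let $T_n$ satisfy (3.1).*

**(i)** *The coverage error of $T_n$ as a lower confidence bound satisfies*

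$$\liminf_{n\to\infty}\ \frac1{\delta_n(s,\beta)}\sup_{P\in\mathcal P(s,\beta)}\big|P(T_n\le\theta)-(1-\alpha)\big|>0 .$$

**(ii)** *For any data-dependent distribution functions $\hat H_n$, such as bootstrap distributions,*

$$\liminf_{n\to\infty}\ \frac1{\delta_n(s,\beta)}\sup_{P\in\mathcal P(s,\beta)}\sup_{t\in\mathbb R}\big|E_P\hat H_n(t)-P(\sqrt n(T_n-\theta)\le t)\big|>0 .$$

Next we construct a procedure that attains the bound in (i) on $\mathcal P$. Thus $s=2$ and $\rho=(\ell/n)^{2/5}$. Fix $\lambda\in(0,1)$. Split the sample into four parts of size $n_0=\lfloor\lambda n/4\rfloor$ and a fifth part of size $n_1=n-4n_0$.

Let $h_0$ be the power of two with $h_0\le(\ell/n)^{1/5}<2h_0$. The *cells of level $j$* are the dyadic subintervals of $[0,1]$ of length $2^{-j}h_0$. Let $\Pi_j$ be the orthogonal projection in $L^2[0,1]$ onto the functions that are linear on each such cell, and put $\Pi_{-1}=0$. The kernel $\Pi_j(x,x')$ is bounded by $4\cdot2^j/h_0$, and it vanishes unless $x$ and $x'$ share a cell of level $j$.

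*Preliminary estimators.* Divide the first part into $\lceil16\ell\rceil$ groups of equal size, discarding any remainder. On each cell of level 0, fit a least squares line to each group. Let $\check m$ be the line through the medians of the fitted values at the two ends of the cell. This is the median device of Nemirovsky and Yudin (1983). Let $\check p$ be the maximum of $1/L$ and the histogram estimator of $f_X$ on these cells, also from the first part. Write

$$\eta=m-\check m,\qquad \check\varepsilon=Y-\check m(X)=\varepsilon+\eta(X).$$

Let $\check f$ be the proportion of the second part with $|\check\varepsilon_i-y|\le(\ell/n)^{1/3}$, divided by $2(\ell/n)^{1/3}$.

*Bias correction.* For a constant $A\ge1$ put $\tau=A\rho/\ell$. Let $\Lambda$ be the distribution function with density proportional to $(\sin(t/4)/t)^4$. By Taylor's formula,

$$\Lambda\Big(\frac{y-\varepsilon}\tau\Big)=\sum_{k\ge0}\frac{(\eta(X)/\tau)^k}{k!}\,\Lambda^{(k)}\Big(\frac{y-\check\varepsilon}\tau\Big).$$

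We estimate the unknown coefficients, keeping high powers of the coarse components of $\eta$ and only low powers of the fine ones. Let $J$ be the least integer with $4^J\ge\ell/A$. For an integer $D\ge1$ put $k_j=D4^{J-j}$ and

$$a_j(x;X,Y)=(\Pi_j-\Pi_{j-1})(x,X)\,\frac{\check\varepsilon\,I\{|\check\varepsilon|\le n^{1/5}\}}{\tau\,\check p(X)},\qquad j=0,\dots,J.$$

Draw a Poisson variable $N'$ with mean $n'=n_0/2$. Using the first $\min(N',n_0)$ observations of the third part, define $U_\nu(x)$, $\nu\in\mathbb N_0^{J+1}$, by

$$\prod_i\Big(1+\frac1{n'}\sum_{j=0}^Jz_j\,a_j(x;X_i,Y_i)\Big)=\sum_\nu U_\nu(x)\,z_0^{\nu_0}\cdots z_J^{\nu_J}. \tag{3.2}$$

Let $\hat c_k(x)$ be the sum of the $U_\nu(x)$ with $\sum_j\nu_j=k$ and $\nu_j\le k_j$ for all $j$. Then $\hat c_0=1$, and only finitely many $\hat c_k$ are non-zero. Put

$$W=\sum_{k\ge0}\hat c_k(X)\,\Lambda^{(k)}\Big(\frac{y-\check\varepsilon}\tau\Big)+\check f\,\big(\check\varepsilon-\tau\hat c_1(X)\big). \tag{3.3}$$

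Let $\hat\theta_n$ be the mean of $W$ over the fifth part, $\hat v$ its unbiased sample variance over the fourth part, and $\hat s_n^2=\hat v/n_1$.

**Theorem 3.2** *There are constants $A$ and $D$, depending only on $L$ and $\lambda$, such that for each fixed $z$, uniformly in $P\in\mathcal P$,*

$$\begin{aligned}P(\hat\theta_n-\theta\le z\hat s_n)&=\Phi(z)+O(\delta_n),&&z\in\mathbb R,\\ P(|\hat\theta_n-\theta|\le z\hat s_n)&=2\Phi(z)-1+O(\delta_n^2),&&z>0.\end{aligned}$$

*Moreover, $(1-\lambda)n\hat s_n^2/\sigma_F^2\to1$ in probability, uniformly in $P\in\mathcal P$.*

The bound $\hat\theta_n-z_{1-\alpha}\hat s_n$ therefore satisfies (3.1), and the two theorems give the following.

**Corollary 3.3** *Among root-$n$ accurate lower confidence bounds for $F(y)$, the smallest possible order of the coverage error over $\mathcal P$ is $n^{-3/10}(\log n)^{-6/5}$.*

**Remark 3.4** We have $\delta_n(s,\beta)\gg n^{-1/2}$ whenever $(\beta-1)s<1$. For Lipschitz error densities the order $n^{-1/2}$ is thus out of reach for every finite $s$. For $s=2$ it requires $\beta\ge3/2$. If $m$ were known, a randomised binomial bound would be exact.

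**Remark 3.5** The proofs of Theorems 3.1 and 4.1 use only a uniform design and infinitely differentiable $m$ and $f$, with $\phi/2\le f\le2\phi$ and error variance one. Additional moment assumptions therefore do not help. The lower bounds also hold for every class of heteroscedastic models $Y=m(X)+\sigma(X)\varepsilon$ that contains these models with $\sigma\equiv1$.

**Remark 3.6** We prove attainability only for $(s,\beta)=(2,1)$. The estimator serves to identify the optimal order, and we make no claim about small samples. Theorem 3.1 (ii) limits every bootstrap approximation of a root-$n$ residual process through its marginals. It gives no bound for the level of Kolmogorov–Smirnov or Cramér–von Mises tests.

## 4 Application to tests and two-sided intervals

The functions $\phi(t)$, $t\phi(t)$, $t^2\phi(t)$ and $\phi(t)I\{t\le y\}$ are linearly independent, and hence so are their Fourier transforms. Their integrals against a real trigonometric polynomial, with arbitrary real frequencies, can therefore be prescribed freely. Fix such a polynomial $q$ with

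$$\int t^j\phi(t)q(t)\,dt=0\quad(j=0,1,2),\qquad\int_{-\infty}^y\phi(t)q(t)\,dt=1.$$

Let $P_{m,u}$ have uniform design, regression function $m$ and error density $p_u=\phi\,(1+uq/\sqrt n)$. Under $P_{m,u}$ we have $\theta=\Phi(y)+u/\sqrt n$.

**Theorem 4.1** *Let $s>1$ and $\beta\ge1$. Let $\psi_n$ be tests of $H_0=\{P\in\mathcal P(s,\beta):F(y)=\Phi(y)\}$ such that, for each $u\in[-1,1]$, $E_{m,u}\psi_n\to\pi(u)$ uniformly in $m\in\mathcal M$. Then $\pi$ is analytic. If $\pi^{(k)}(0)\ne0$ for some $k\ge1$, then*

$$\liminf_{n\to\infty}\ \delta_n(s,\beta)^{-k}\sup_{P\in H_0}|E_P\psi_n-\alpha|>0 .$$

In particular, if the level error of such tests decreases faster than every power of $n$, then $\pi\equiv\alpha$. Flat local power of similar tests was found by Bei and Navjeevan (2026) for parameters that are degenerate at first order. Here the parameter is regular, and flatness is forced by the rate at which the level converges.

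Call intervals $[\underline\theta_n,\overline\theta_n]$ *asymptotically normal* if there is $\sigma>0$ with the following property. For all $u\in[-1,1]$ and all sequences $m_n\in\mathcal M$, under $P_{m_n,u}$,

$$\sqrt n\,(\underline\theta_n-\theta,\ \overline\theta_n-\theta)\ \xrightarrow{d}\ \sigma\,(G-z_{1-\alpha/2},\ G+z_{1-\alpha/2}),\qquad G\sim N(0,1).$$

**Corollary 4.2** *Asymptotically normal intervals have coverage error at least of order $\delta_n(s,\beta)^2$ over $\mathcal P(s,\beta)$. Over $\mathcal P$, the smallest possible order for such intervals is $n^{-3/5}(\log n)^{-12/5}$.*

## 5 Auxiliary results

Throughout, $n$ is large, and $c,C$ denote positive constants that do not depend on $n$ or on $P$.

### 5.1 Expansions of the residual processes

We work under the assumptions of Theorem 2.1 and put $N=nh$. By A.4, $nh^3\ge n^{\varsigma/4}$ and $nh^4\le1$. An event is *overwhelming* if its complement has probability $O(n^{-\kappa})$ for every $\kappa$. We write $V\prec v$, or $V=O_\prec(v)$, if $|V|\le n^{o(1)}v$ on an overwhelming event. Such bounds are uniform in any indices, so they pass to maxima over polynomially many values. With $K_h=K(\cdot/h)/h$, define

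$$w(x)=\int_0^1K_h(x-x')\,dx',\qquad \mathcal Sm(x)=\frac1{w(x)}\int_0^1K_h(x-x')m(x')\,dx',\qquad g=\mathcal Sm-m .$$

Then $|g|\le Ch$ everywhere and $|g|\le Ch^2$ on $[h,1-h]$. Let $\Phi_a$ and $\phi_a$ be the distribution function and density of $\varepsilon_1+aZ$, and put $\sigma_a=\sigma_{\Phi_a}$.

**Lemma 5.1** *We have*

$$\begin{aligned}R_n(y)&=\frac1{\sqrt n}\sum_i\big(I\{\varepsilon_i\le y\}-\Phi(y)+\phi(y)\varepsilon_i\big)+\sqrt n\,\phi(y)\int_0^1 g+O_\prec(\sqrt h),\\ R_n^*(y)&=\frac1{\sqrt n}\sum_i\big(I\{\varepsilon_i^*\le y\}-\tilde F_n(y)+\phi_a(y)\varepsilon_i^*\big)+\sqrt n\,\phi_a(y)\int_0^1\mathcal Sg+O_\prec(\sqrt h).\end{aligned}$$

*Given the sample, the summands in the second line have variance $\sigma_a^2+O_\prec(n^{-1/2})$ and third absolute moment $O_\prec(1)$.*

**Proof.** *Step 1: the design.* Let $S$ be the matrix of Nadaraya–Watson weights and $c_j=\sum_iS_{ij}$. Write $\operatorname{osc}(G)=\sup_{|t-t'|\le h}|G(t)-G(t')|$.

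By Bernstein's inequality, on an overwhelming event every interval of length $h$ contains at most $3N$ design points. The same inequality gives $n^{-1}\sum_jK_h(X_j-X_i)-w(X_i)\prec N^{-1/2}$. Hence, on an overwhelming event, $S_{ij}\le C/N$, $c_j\le C$, and $S$ has bounded operator norm. Also $c_j-1\prec N^{-1/2}$ for $X_j\in[2h,1-2h]$, so that

$$\sum_j(c_j-1)^2\prec N. \tag{5.1}$$

For a deterministic function $G$, Bernstein's inequality also gives $\sum_jS_{ij}G(X_j)-\mathcal SG(X_i)\prec N^{-1/2}\operatorname{osc}(G)$.

The two residual vectors are $\varepsilon-S\varepsilon-b$ and $\varepsilon^*-S\varepsilon^*-b^*$, where $b=(S-I)(m(X_i))_i$ and $b^*=Sb+(S-I)S\varepsilon$. Apply the last bound to $m$ and to $g$, and use $(S\varepsilon)_i\prec N^{-1/2}\le h$. This shows that both $b$ and $b^*$ satisfy

$$\max_i|b_i|\prec h,\qquad \frac1n\sum_ib_i^2\prec h^3+\frac1N. \tag{5.2}$$

By (5.1), the entries of $(S-I)S\varepsilon$ sum to $O_\prec(\sqrt N)$. The averages of $b$ and $b^*$ are therefore

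$$\bar b=\int_0^1 g+O_\prec(\sqrt{h/n}),\qquad\bar b^*=\int_0^1\mathcal Sg+O_\prec(\sqrt{h/n}). \tag{5.3}$$

*Step 2: a general expansion.* Fix a design as above and a vector $b$ satisfying (5.2). Let $\xi_i$ be independent centred variables with common distribution function $G$, each of whose absolute moments is at most $n^{o(1)}$. Assume that $\operatorname{osc}(G-H)\prec\sqrt{h/n}$ for a function $H$ with $|H'|,|H''|\le1$. An interval of length $l$ then has $G$-mass $\prec l+\sqrt{h/n}$. We claim that, for $|t|\le\ell$,

$$\sum_i\big(I\{\xi_i-(S\xi)_i-b_i\le t\}-I\{\xi_i\le t\}\big)=H'(t)\sum_i(\xi_i+b_i)+O_\prec(\sqrt N). \tag{5.4}$$

The first indicator equals $I\{\xi_i\le t_i\}$, where $t_i=(t+b_i+\sum_{j\ne i}S_{ij}\xi_j)/(1-S_{ii})$ does not involve $\xi_i$. Rosenthal's inequality gives $(S\xi)_i\prec N^{-1/2}$, and $t_i=t+b_i+(S\xi)_i+O_\prec(1/N)$. Put $V_i(v)=I\{\xi_i\le v\}-G(v)$ and $D_i=V_i(t_i)-V_i(t+b_i)$. The left side of (5.4) equals

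$$\sum_i\big(G(t_i)-G(t)\big)+\sum_i\big(V_i(t+b_i)-V_i(t)\big)+\sum_iD_i .$$

By Taylor's formula for $H$ and (5.2), the first sum is

$$H'(t)\sum_i\big((S\xi)_i+b_i\big)+O_\prec\big(nh^3+n/N+\sqrt N\big).$$

The remainder is $O_\prec(\sqrt N)$, and by (5.1) we may replace $(S\xi)_i$ by $\xi_i$. The second sum has independent, bounded, centred terms with variances $\prec h$. It is therefore $O_\prec(\sqrt N)$.

In the third sum, $D_i$ is centred given $(\xi_j)_{j\ne i}$, and $ED_i^2\prec h$. For $j\neq i$ let $t_i^j$ and $D_i^j$ be obtained by setting $\xi_j=0$. The centring gives

$$ED_iD_j=E(D_i-D_i^j)(D_j-D_j^i).$$

On an overwhelming event,

$$|D_i-D_i^j|\le I\{|\xi_i-t_i^j|\le n^{o(1)}/N\}+n^{o(1)}\sqrt{h/n},$$

where we used $1/N\le\sqrt{h/n}$. Neither $t_i^j$ nor $t_j^i$ involves $\xi_i$ or $\xi_j$. Conditioning on the other variables thus yields $ED_iD_j\prec h/n$.

Cut $[0,1]$ into consecutive intervals $B$ of length $h$, the last possibly shorter, and put $D_B=\sum_{X_i\in B}D_i$. Then $ED_B=0$ and $ED_B^2\prec Nh$. Since $t_i-t-b_i\prec N^{-1/2}$, counting the $\xi_i$ within this distance of $t+b_i$ gives $D_B\prec\sqrt N$. The sums over every fourth interval are independent. Rosenthal's inequality now gives

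$$E\Big|\sum_BD_B\Big|^r\le n^{o(1)}h^{-1}N^{r/2}\qquad\text{for every }r\ge2.$$

As $r$ is arbitrary, $\sum_iD_i\prec\sqrt N$. This proves (5.4).

*Step 3: application.* Take $\xi=\varepsilon$ and $G=H=\Phi$. Together with (5.3), this gives the first expansion.

On an overwhelming event all errors and residuals lie in $(-\ell,\ell)$. Bernstein's inequality shows that the empirical distribution function $F_n$ of the errors satisfies $\|F_n-\Phi\|_\infty\prec n^{-1/2}$ and $\operatorname{osc}(F_n-\Phi)\prec\sqrt{h/n}$. Using (5.4) on a grid of mesh $1/n$, and monotonicity between grid points, we obtain

$$\|\hat F_n-F_n-(\bar\varepsilon+\bar b)\phi\|_\infty\prec\sqrt{h/n}.$$

Both $\bar\varepsilon+\bar b$ and the mean of the residuals are $O_\prec(n^{-1/2})$. Hence the difference $\Delta$ between the empirical distribution function of the centred residuals and $\Phi$ satisfies

$$\operatorname{osc}(\Delta)\prec\sqrt{h/n},\qquad\|\Delta\|_\infty+\int(1+|t|)\,|\Delta(t)|\,dt\prec n^{-1/2}.$$

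These bounds pass to $\tilde F_n-\Phi_a$, which is the convolution of $\Delta$ with the law of $aZ$. Each conditional moment of $\varepsilon_1^*$ is at most a power of $\ell$.

Given the sample, (5.4) therefore applies with $\xi=\varepsilon^*$, $G=\tilde F_n$, $H=\Phi_a$ and the vector $b^*$. This gives the second expansion. The assertion on the variance follows from the second bound on $\tilde F_n-\Phi_a$ by integration by parts. □

### 5.2 Error distributions that cannot be distinguished

In this subsection $\|\cdot\|$ denotes the total variation norm.

**Proposition 5.2** *Let $s>1$, $\beta\ge1$ and $\kappa,M>0$. There are priors $\Gamma_n$ on $\mathcal M$, numbers $\gamma_n\asymp\delta_n(s,\beta)$ with $\gamma_n\to0$, and densities $f_{u,\vartheta}$, $|u|\le M$, $\vartheta\in\mathbb R$, with the following properties. Let $Q_{u,\vartheta}$ be the law of the sample when $m$ is drawn from $\Gamma_n$, the design is uniform and the errors have density $f_{u,\vartheta}$.*

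**(i)** *The density $f_{u,\vartheta}=f_{0,\vartheta}+u\phi q/\sqrt n$ satisfies A.2, has variance one and lies between $\phi/2$ and $2\phi$. Its distribution function at $y$ equals $\Phi(y)+(u+\gamma_n\cos\vartheta)/\sqrt n$.*

**(ii)** *$\|Q_{u,\vartheta}-\int P_{m,u}\,\Gamma_n(dm)\|\to0$, uniformly in $u$ and $\vartheta$.*

**(iii)** *$\|Q_{u,\vartheta}-Q_{u,\vartheta'}\|\le n^{-\kappa}$ for all $u,\vartheta,\vartheta'$.*

**Proof.** Since $(2\beta-1)s>1$, there is $\kappa_0>0$ with $n\rho^{2\beta+1}\le n^{-\kappa_0}$. In particular, $\delta_n(s,\beta)\to0$. Fix an integer $k\ge2\kappa/\kappa_0$. Put $\tau=c_2\rho/\ell$, where $c_2>0$ is chosen at the end.

*Step 1: the densities.* Let $\mu$ be a smooth probability density supported in $[1,1+1/k]$. The function $\Xi(t)=\int e^{\mathrm i\omega t}\mu(\omega)\,d\omega$ is rapidly decreasing, and

$$\int_{-\infty}^0\Xi(t)\,dt=\int\frac{\mu(\omega)}{\mathrm i\omega}\,d\omega\ne0.$$

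Put

$$g_+(t)=c_0\,e^{\mathrm i\vartheta_n}\tau^\beta\,\Xi\Big(\frac{t-y}\tau\Big),\qquad g_-=\overline{g_+},\qquad g_\vartheta=\tfrac12\big(e^{\mathrm i\vartheta}g_++e^{-\mathrm i\vartheta}g_-\big).$$

Here $\vartheta_n$ is chosen so that $\gamma_n=\sqrt n\int_{-\infty}^y\phi g_+$ is positive. A change of variables shows that $\gamma_n\asymp\sqrt n\,\tau^{\beta+1}$.

Since $g_\vartheta$ contains only frequencies of modulus at least $1/\tau$, the integrals $\int t^j\phi g_\vartheta\,dt$, $j=0,1,2$, are $O(e^{-1/(4\tau^2)})$. As in section 4, we can subtract from $g_\vartheta$ a combination of three fixed trigonometric polynomials, with coefficients of this order, so that these integrals vanish and $\int_{-\infty}^y\phi g_\vartheta$ is unchanged. Call the result $\tilde g_\vartheta$, and put

$$f_{u,\vartheta}=p_u+\phi\tilde g_\vartheta.$$

We have $\|\tilde g_\vartheta\|_\infty\to0$ and $\|\phi\tilde g_\vartheta\|_{C^\beta}\le Cc_0$. Thus (i) holds if $c_0\in(0,1)$ is small.

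*Step 2: the prior.* Let $\Psi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}\Psi(x-l)=1$. In this proof put $h_0=\rho^{1/s}$, so that $nh_0\rho^2=\ell$. Define

$$m_\xi(x)=\sum_{l=0}^{\lceil1/h_0\rceil}\xi_l\,\Psi(x/h_0-l).$$

For small $c_1>0$, we have $m_\xi\in\mathcal M$ whenever all $|\xi_l|\le c_1\rho$.

Let $r=\lceil\ell\rceil$. Take the $\xi_l$ independent, each the mean of $r+2$ independent uniform variables on $[-c_1\rho,c_1\rho]$. Let $\Gamma$ be the density of $\xi$, and $\Gamma_n$ the law of $m_\xi$. The density of $\xi_l$ is a convolution of $r+2$ uniform densities and has $r$ continuous derivatives. Differentiating $j\le r$ of the factors once each shows that its $j$th derivative has $L^1$ norm at most

$$\big((r+2)/(c_1\rho)\big)^j. \tag{5.5}$$

*Step 3: truncation.* Given $\xi$ and the design, put $\varepsilon_i=Y_i-m_\xi(X_i)$. The density of the responses is

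$$\sum_{\mathcal I\subset\{1,\dots,n\}}\ \prod_{i\in\mathcal I}(\phi\tilde g_\vartheta)(\varepsilon_i)\prod_{i\notin\mathcal I}p_u(\varepsilon_i). \tag{5.6}$$

Under $p_u$, the function $\phi\tilde g_\vartheta/p_u$ is centred and has variance $\chi\le C\tau^{2\beta+1}$. Hence $n\chi\le n^{-\kappa_0}$. By orthogonality and the Cauchy–Schwarz inequality, the sum of the terms with $|\mathcal I|>k$ has $L^1$ norm at most

$$\Big(\sum_{j>k}\binom nj\chi^j\Big)^{1/2}\le C(n\chi)^{(k+1)/2}=o(n^{-\kappa}).$$

The same argument for the terms with $|\mathcal I|>0$ proves (ii).

In the $O(n^k)$ remaining terms we may replace $\tilde g_\vartheta$ by $g_\vartheta$, at a cost $o(n^{-\kappa})$. At the same cost we may assume that each interval $[(l-1)h_0,(l+1)h_0]$ contains at most $4nh_0$ design points.

*Step 4: the phase disappears.* Expand each $g_\vartheta$ into its two summands. This produces terms indexed by $\mathcal I$ and by signs $\sigma_i=\pm1$, $i\in\mathcal I$. They depend on $\vartheta$ only through the factor $\exp(\mathrm i\vartheta\sum_i\sigma_i)$. It therefore suffices to show that each term with $\sum_i\sigma_i\ne0$, after integration over $\xi$, has $L^1$ norm at most $n^{-\kappa-k-1}$.

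By the definition of $\Xi$, the modulus of such a term is at most an average, over $\omega_i\in[1,1+1/k]$, of $|T(Y)|$. Here

$$T(Y)=\int\exp\Big(-\frac{\mathrm i}\tau\sum_{i\in\mathcal I}\sigma_i\omega_im_\xi(X_i)\Big)\mathcal L(\xi,Y)\,\Gamma(\xi)\,d\xi,\qquad\mathcal L(\xi,Y)=\prod_{i\in\mathcal I}\phi(\varepsilon_i)\prod_{i\notin\mathcal I}p_u(\varepsilon_i).$$

The less frequent sign occurs at most $k/2$ times, so $\Omega=\sum_{i\in\mathcal I}\sigma_i\omega_i$ satisfies $|\Omega|\ge1/2$.

Put $v_l=1$ if $\Psi(X_i/h_0-l)\neq0$ for some $i\in\mathcal I$, and $v_l=0$ otherwise. The vector $v$ has at most $2k$ non-zero entries. We have $0\le m_v\le1$ and $m_v(X_i)=1$ for $i\in\mathcal I$. Moreover, $m_v(X_i)\ne0$ for at most $8knh_0$ indices $i$. The directional derivative $\partial_v$ in $\xi$ multiplies the exponential by $-\mathrm i\Omega/\tau$. Integrating by parts $r$ times gives

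$$|T(Y)|\le(2\tau)^r\int\big|\partial_v^r(\mathcal L\Gamma)\big|\,d\xi. \tag{5.7}$$

To bound the derivatives of $\mathcal L$, let $q_u=uq/\sqrt n$. For large $n$, $q_u$ and its first two derivatives are bounded by $1/2$ on the strip $|\operatorname{Im}z|\le1$. For real $t$ and real $|x|\le1$ it follows that

$$|1+q_u(t+\mathrm ix)|\le|1+q_u(t)+\mathrm ixq_u'(t)|+x^2/4\le1+q_u(t)+x^2/2 .$$

Since $|\phi(t+\mathrm ix)|=\phi(t)e^{x^2/2}$, we get $\int|p_u(t+\mathrm ix)|\,dt\le e^{x^2}$. This includes the case $p_0=\phi$. For complex $z$ with $|z|=\rho$ we conclude that

$$\int|\mathcal L(\xi+zv,Y)|\,dY\le\exp(8knh_0\rho^2)\le e^{8kr}.$$

Cauchy's formula and (5.5) now give, for $j\le r$,

$$\int|\partial_v^j\mathcal L|\,dY\le e^{8kr}\Big(\frac r\rho\Big)^j,\qquad\int|\partial_v^j\Gamma|\,d\xi\le\Big(\frac{2k(r+2)}{c_1\rho}\Big)^j .$$

By (5.7) and Leibniz' rule,

$$\int|T(Y)|\,dY\le\Big\{2\tau e^{8k}\Big(\frac r\rho+\frac{2k(r+2)}{c_1\rho}\Big)\Big\}^r\le(C_0c_2)^r,$$

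where $C_0$ depends only on $k$ and $c_1$. The choice $c_2=e^{-\kappa-k-1}/C_0$ proves (iii). □

### 5.3 The bias-corrected estimator

We return to the notation of section 3, with $P\in\mathcal P$. Note that $h_0^2\asymp\rho$, $nh_0\asymp\ell/\rho^2$ and $\sqrt n\,\tau^2=A^2\delta_n$. We argue as if all $N'$ observations were available in (3.2). This changes probabilities by at most $P(N'>n_0)\le e^{-cn}$.

The density $\Lambda'$ is symmetric, has finite variance, and is entire of exponential type one. Bernstein's inequality for such functions [Boas (1954), chapter 11] gives

$$\|\Lambda^{(k)}\|_{L^p}\le\|\Lambda'\|_{L^p},\qquad k\ge1,\quad1\le p\le\infty. \tag{5.8}$$

**Lemma 5.3** *With probability $1-O(1/n)$,*

$$\|\eta\|_\infty\le C\rho,\qquad\|\check p-f_X\|_\infty\le Ch_0,\qquad|\check f-f(y)|\le C(\ell/n)^{1/3}. \tag{5.9}$$

**Proof.** Consider one cell, rescaled to $[0,1]$, and one group. With probability tending to one, the number of its observations in the cell and both eigenvalues of their Gram matrix are of order $nh_0/\ell\asymp\rho^{-2}$. The fitted values at the ends then have conditional bias $O(h_0^2)$ and variance $O(\rho^2)$.

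By Chebyshev's inequality, both fitted values are within $C\rho$ of $m$ with probability at least $3/4$. By Hoeffding's inequality, this holds for more than half of the groups with probability at least $1-n^{-2}$. A union bound over the cells and linear interpolation give the first assertion.

The other two assertions follow from Bernstein's inequality for binomial variables. The biases are $O(h_0)$ and $O((\ell/n)^{1/3}+\rho)$, and the deviations are $O(\rho)$ and $O((\ell/n)^{1/3})$. □

For the rest of this subsection we condition on the first two parts and assume (5.9). Put

$$d_j(x)=Ea_j(x;X,Y),\qquad r=\eta-\tau\sum_{j=0}^Jd_j,\qquad T_j(z)=\sum_{i=0}^{k_j}\frac{(d_jz)^i}{i!},\qquad\hat C=\sum_k|\hat c_k|.$$

**Lemma 5.4** *The constants $D$ and $A$ can be chosen so that, for all $x$,*

**(i)** *$6|d_j(x)|\le k_j$, $|r(x)|\le C\tau$ and $|\int rf_X|\le C\rho h_0$;*

**(ii)** *$\sum_kE\hat c_k(x)z^k=\prod_jT_j(z)$ and $E\hat C(x)^{16}\le n^{4/25}$.*

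**Proof.** In this proof $C$ does not depend on $A$ or $D$. Put

$$\zeta(x)=E\big[\check\varepsilon I\{|\check\varepsilon|\le n^{1/5}\}\mid X=x\big]\,f_X(x)/\check p(x).$$

Then $\tau d_j=(\Pi_j-\Pi_{j-1})\zeta$. By (5.9) and the fourth moment bound,

$$\|\zeta-\eta\|_\infty\le C(\rho h_0+n^{-3/5})\le C\rho h_0.$$

Since $\Pi_j\check m=\check m$, we have $\|\Pi_j\eta-\eta\|_\infty\le C4^{-j}\rho$ for $j\ge0$. Also $h_0\le4^{-J}$ and $\rho\le4^J\tau$. Hence $|d_j|\le C4^{J-j}$ and $|r|=|\eta-\Pi_J\zeta|\le C\tau$. We fix $D$ so large that $6|d_j|\le k_j$. Finally,

$$\int rf_X=\int(\eta-\Pi_J\eta)(f_X-\Pi_Jf_X)+\int f_X\,\Pi_J(\eta-\zeta)=O(\rho h_0).$$

This proves (i).

For a Poisson sample and a bounded function $G$ we have $E\prod_iG(X_i,Y_i)=\exp(n'(EG-1))$. The product (3.2) therefore has mean $\exp(\sum_jz_jd_j)$. Thus $EU_\nu=\prod_jd_j^{\nu_j}/\nu_j!$, which is the first claim in (ii).

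Now let $|z_j|=2^{-j}$ and $\omega=\sum_jz_ja_j/n'$. The truncation gives $|\omega|\le C(J+1)n^{1/5}/(nh_0\tau)\le1$. From $Ea_j^2\le C2^j/(h_0\tau^2)$ and Minkowski's inequality,

$$n'E|\omega|^2\le\frac C{nh_0\tau^2}\le\frac{C\ell}A,\qquad n'|E\omega|\le\sum_j|d_j|\le\frac{C\ell}A .$$

For $|\omega|\le1$ we have $|1+\omega|^{16}\le1+16\operatorname{Re}\omega+C|\omega|^2$. By the Poisson formula, the product (3.2) has $L^{16}$ norm at most $e^{C\ell/A}$. Cauchy's formula then gives $\|U_\nu\|_{16}\le2^{\sum_jj\nu_j}e^{C\ell/A}$. Summing over $\nu_j\le k_j$, we obtain

$$\|\hat C(x)\|_{16}\le2^{\sum_j(j+1)k_j}e^{C\ell/A}\le e^{CD\ell/A}.$$

For large $A$ this is at most $n^{1/100}$. □

Let $\theta_W$ and $v_W$ be the mean and variance of $W$ given the first three parts.

**Lemma 5.5** *$E(\theta_W-\theta)^2\le C\tau^4$.*

**Proof.** Put $F_\tau(t)=\int F(t-\tau v)\Lambda'(v)\,dv$ and $G_x(t)=F_\tau(y-\eta(x)+\tau t)$. Then

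$$\theta_W=\int\Big\{\sum_k\hat c_k(x)G_x^{(k)}(0)+\check f\,\big(\eta(x)-\tau\hat c_1(x)\big)\Big\}f_X(x)\,dx. \tag{5.10}$$

We have $\|F_\tau-F\|_\infty\le C\tau^2$ and $G_x'(0)=\tau(f(y)+O(\rho))$. For $k\ge2$,

$$G_x^{(k)}(t)=\tau^2\int f'\big(y-\eta(x)+\tau(t-v)\big)\Lambda^{(k-1)}(v)\,dv .$$

Write $|G|_*=\sup_{k\ge2}\|G^{(k)}\|_\infty$. By (5.8), $|G_x|_*\le L\tau^2$.

We first compute the mean of (5.10). By Lemma 5.4 (ii),

$$\sum_kE\hat c_k(x)\,G_x^{(k)}=T_0(\partial)\cdots T_J(\partial)G_x,$$

where $\partial$ denotes differentiation. Put $\epsilon_j=|d_j|^{k_j+1}/(k_j+1)!$. By Lemma 5.4 (i), $\epsilon_j\le2^{-k_j-1}$, so $\sum_j\epsilon_j\le1$. Since $k_j\ge1$, Taylor's formula for a smooth function $G$ and its derivatives gives

$$\|T_j(\partial)G-G(\cdot+d_j)\|_\infty\le\epsilon_j|G|_*,\qquad|T_j(\partial)G|_*\le(1+\epsilon_j)|G|_* .$$

Applying these bounds to one factor at a time yields

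$$\sum_kE\hat c_k(x)\,G_x^{(k)}(0)=G_x\Big(\sum_jd_j\Big)+O(\tau^2)=F_\tau(y-r(x))+O(\tau^2)=\theta-f(y)r(x)+O(\tau^2).$$

As $\eta-\tau E\hat c_1=r$, we obtain

$$E\theta_W-\theta=(\check f-f(y))\int rf_X+O(\tau^2)=O\big((\ell/n)^{14/15}+\tau^2\big)=O(\tau^2).$$

For the variance, note that for $k\ge1$ the coefficient of $\hat c_k(x)$ in (5.10) is $O(\tau(\ell/n)^{1/3})$, uniformly in $k$. The integrals over different cells of level 0 depend on disjoint parts of a Poisson process, so they are independent. By Lemma 5.4 (ii), each has $L^2$ distance $O(h_0n^{1/100}\tau(\ell/n)^{1/3})$ from a constant. Therefore

$$\operatorname{Var}\theta_W\le Ch_0\,n^{1/50}\,\tau^2(\ell/n)^{2/3}=o(\tau^4),$$

because $\frac15+\frac23-\frac1{50}>\frac45$. □

**Lemma 5.6** *There is an event $\mathcal E$, determined by the first three parts, with $P(\mathcal E^c)\le n^{-16/25}$, on which the following holds conditionally on these parts. We have $v_W=\sigma_F^2+o(1)\ge c$ and $EW^4\le C$. Moreover, uniformly in $t$,*

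$$P\Big(\sqrt{n_1/v_W}\,(\hat\theta_n-\theta_W)\le t\Big)=\Phi(t)+\frac{\gamma_3(1-t^2)\phi(t)}{6\sqrt{n_1}}+O(n^{-5/8}),$$

*where $\gamma_3=O(1)$ is the skewness of $W$.*

**Proof.** Let $\mathcal E=\{\int\hat C^4f_X\le n^{1/5}\}$. By the inequalities of Markov and Jensen, $P(\mathcal E^c)\le n^{-4/5}n^{4/25}$.

Put $W_0=I\{\varepsilon\le y\}+f(y)\varepsilon$. We have $E|\Lambda((y-\check\varepsilon)/\tau)-I\{\varepsilon\le y\}|\le C\rho$. For $k\ge1$, (5.8) shows that $\Lambda^{(k)}((y-\check\varepsilon)/\tau)$ has $L^p$ norm at most $C\tau^{1/p}$, given $X$. On $\mathcal E$ it follows for $p=2,4$ that

$$\|W-W_0\|_p\le C\big(\rho^{1/p}+\tau^{1/p}n^{1/20}+(\ell/n)^{1/3}\big).$$

This is $O(n^{-3/20})$ for $p=2$ and $o(1)$ for $p=4$. The variable $W_0$ has a bounded fourth moment and a density bounded by $2L^2$. The assertions on the moments follow.

Let $\varphi_n$ be the characteristic function of the standardised mean. Taylor expansion of its logarithm gives a constant $c_3>0$ such that, for $|t|\le c_3\sqrt{n_1v_W}$,

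$$\Big|\varphi_n(t)-e^{-t^2/2}\Big(1+\frac{\gamma_3(\mathrm it)^3}{6\sqrt{n_1}}\Big)\Big|\le\frac Cn(t^4+t^6)e^{-t^2/4}.$$

Choose $R$ with $P(|W_0|\le R)\ge3/4$. For $|t|\ge c_3$ and any $x_0$, the set $\{|x|\le R:\cos(tx-x_0)>1-\epsilon\}$ has Lebesgue measure $O(\sqrt\epsilon)$. For a small fixed $\epsilon$, it contains $W_0$ with probability at most $1/4$. Hence $|Ee^{\mathrm itW_0}|\le1-\epsilon/2$. Since $1/8<3/20$, it follows that $|Ee^{\mathrm itW}|\le1-\epsilon/4$ for $c_3\le|t|\le n^{1/8}$. Thus $\varphi_n(t)$ is exponentially small for $c_3\sqrt{n_1v_W}\le|t|\le T$, where $T=n^{1/8}\sqrt{n_1v_W}$.

By Esseen's smoothing inequality [Feller (1971), section XVI.3], the error of the asserted expansion is at most

$$C\int_{-T}^T\Big|\varphi_n(t)-e^{-t^2/2}\Big(1+\frac{\gamma_3(\mathrm it)^3}{6\sqrt{n_1}}\Big)\Big|\frac{dt}{|t|}+\frac CT=O(n^{-5/8}).\qquad\square$$

## 6 Proofs of the main results

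**Proof of Theorem 2.1.** Lemma 5.1 and the Berry–Esseen theorem, applied conditionally on the sample, give

$$c_n^*=\sigma_az_{1-\alpha}+\sqrt n\,\phi_a(y)\int_0^1\mathcal Sg+O_\prec(\sqrt h).$$

By A.4, $n^{o(1)}\sqrt h=o(\sqrt n\,h^2)$. Moreover, $\int|\mathcal Sg|=O(h^2)$ and $\phi_a(y)\to\phi(y)$. A second application of the Berry–Esseen theorem, now to $R_n(y)$, yields

$$P_\pm(R_n(y)\le c_n^*)=\Phi\Big(\frac{\sigma_az_{1-\alpha}+\sqrt n\,\phi(y)\int_0^1(\mathcal Sg-g)}{\sigma_\Phi}\Big)+o(\sqrt n\,h^2). \tag{6.1}$$

By the symmetry of $K$,

$$\int_0^1(\mathcal Sg-g)=-\frac12\int_0^1\!\!\int_0^1K_h(x-x')\big(g(x)-g(x')\big)\Big(\frac1{w(x)}-\frac1{w(x')}\Big)dx\,dx'.$$

The integrand vanishes unless $x$ or $x'$ is within $h$ of an endpoint, and the two endpoints contribute equally. For $hu\le1/2$ we have $w(hu)=w_K(u)$ and $g(hu)=\pm h\mu_K(u)+O(h^2)$. Hence

$$\int_0^1(\mathcal Sg-g)=\mp c_Kh^2+O(h^3).$$

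Since $\sigma_a\to\sigma_\Phi$ and $\sqrt n\,h^2\to0$, the expansion follows from (6.1) with $p_n=\Phi(\sigma_az_{1-\alpha}/\sigma_\Phi)$.

It remains to show that $c_K>0$. If $V$ has density $K$, then $\mu_K(u)=E[V\mid V>-u]$. Hence $w_K(u)<w_K(v)$ implies $\mu_K(u)>\mu_K(v)$, and the integrand defining $c_K$ is non-negative. If $c_K=0$, continuity would give $w_K(u+t)=w_K(u)$ for all $u\ge0$ and any $t>0$ with $K(t)>0$. This contradicts $w_K(0)=1/2$ and $w_K(u)=1$ for $u\ge1$. □

For the lower bounds we use Proposition 5.2 and write $Q_u=Q_{u,\pi/2}$. We extend $Q_u$ to the joint law of $m$, the design, the errors and any randomisation. By part (i) of the proposition,

$$\frac{dQ_u}{dQ_0}=\prod_{i=1}^n\Big(1+\frac{u\zeta_i}{\sqrt n}\Big),\qquad\zeta_i=\frac{\phi q}{f_{0,\pi/2}}(\varepsilon_i). \tag{6.2}$$

Under $Q_0$ the $\zeta_i$ are independent, centred and bounded by $2\|q\|_\infty$.

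**Proof of Theorem 3.1.** Apply Proposition 5.2 with $M+1$ in place of $M$, and with $\kappa$ so large that $n^{-\kappa}=o(\delta_n(s,\beta))$. Put $T=\sqrt n(T_n-\Phi(y))$. By (3.1) and Proposition 5.2 (ii),

$$\liminf_{n\to\infty}Q_0(|T|\le M)>0. \tag{6.3}$$

Cover $[-M,M]$ by at most $M/\gamma_n+2$ intervals $(u-\gamma_n,u+\gamma_n]$ with centres $|u|\le M+1$.

(i) Let $\Delta_n$ be the coverage error. Every model in the mixture $Q_{u,\vartheta}$ belongs to $\mathcal P(s,\beta)$ and has the same value of $\theta$. Hence

$$|Q_{u,\vartheta}(T\le u+\gamma_n\cos\vartheta)-(1-\alpha)|\le\Delta_n.$$

Taking $\vartheta=0$ and $\vartheta=\pi$, and using Proposition 5.2 (iii), we obtain

$$Q_u(u-\gamma_n<T\le u+\gamma_n)\le2\Delta_n+2n^{-\kappa}.$$

The event $\{|\sum_i\zeta_i|\le R\sqrt n\}$ has $Q_0$-probability at least $1-C/R^2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the ratio (6.2) is bounded below on this event by a constant $1/C_R>0$, simultaneously for all $|u|\le M+1$. Summing over the cover gives

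$$Q_0(|T|\le M)\le\frac C{R^2}+C_R\Big(\frac M{\gamma_n}+2\Big)(2\Delta_n+2n^{-\kappa}).$$

For large fixed $R$, (6.3) forces $\liminf\Delta_n/\gamma_n>0$.

(ii) Let $\Delta_n$ now be the double supremum in the assertion. Under $Q_{0,\vartheta}$ we have $\sqrt n(T_n-\theta)=T-\gamma_n\cos\vartheta$. By Proposition 5.2 (iii), both $Q_0(T\le u+\gamma_n)$ and $Q_0(T\le u-\gamma_n)$ are within $\Delta_n+2n^{-\kappa}$ of $E_{Q_0}\hat H_n(u)$. Hence

$$Q_0(|T|\le M)\le\Big(\frac M{\gamma_n}+2\Big)(2\Delta_n+4n^{-\kappa}),$$

and (6.3) gives the claim. □

**Proof of Theorem 3.2.** Except with probability $O(n^{-16/25})=o(\delta_n^2)$, both (5.9) and $\mathcal E$ hold. Condition on the first three parts on this event, and put

$$B=\sqrt{n_1/v_W}\,(\theta_W-\theta),\qquad V=\hat v/v_W.$$

Then $V$ is independent of $\hat\theta_n$, with $EV=1$ and $E(V-1)^2\le C/n$. For fixed $z$ and all $v\ge0$,

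$$\big|\Phi(z\sqrt v)-\Phi(z)-\tfrac12z\phi(z)(v-1)\big|\le C(v-1)^2 .$$

Therefore $E\Phi(z\sqrt V)=\Phi(z)+O(1/n)$.

Apply Lemma 5.6 at $t=z\sqrt V-B$. The conditional probability of $\{\hat\theta_n-\theta\le z\hat s_n\}$ is

$$\Phi(z)+O(|B|+n^{-1/2}).$$

For the two-sided event, apply the lemma at $t=\pm z\sqrt V-B$ and subtract. Because $\phi(t)$ and $(1-t^2)\phi(t)$ are even, the leading terms in $B$ and in $\gamma_3$ cancel. The conditional probability is

$$2\Phi(z)-1+O\big(B^2+|B|n^{-1/2}+n^{-5/8}\big).$$

By Lemma 5.5, $E[B^2I_{\mathcal E}]\le Cn\tau^4=O(\delta_n^2)$. Taking expectations proves both expansions. The last assertion follows from $v_W=\sigma_F^2+o(1)$, $V\to1$ in probability and $n_1/n\to1-\lambda$. □

**Proof of Theorem 4.1.** Fix $k\ge1$. Apply Proposition 5.2 with $M=1$ and with $\kappa$ so large that $n^{-\kappa}=o(\delta_n(s,\beta)^k)$. By (6.2), $\pi_n(u)=E_{Q_u}\psi_n$ is a polynomial in $u$. For complex $u$, the Cauchy–Schwarz inequality gives

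$$|\pi_n(u)|\le(1+C|u|^2/n)^{n/2}\le e^{C|u|^2}.$$

By Proposition 5.2 (ii), $\pi_n\to\pi$ on $[-1,1]$. By Vitali's theorem, $\pi$ extends to an entire function, and all derivatives of $\pi_n$ converge locally uniformly.

Let $\Delta_n=\sup_{P\in H_0}|E_P\psi_n-\alpha|$. For $|u|\le\gamma_n$ choose $\vartheta$ with $u+\gamma_n\cos\vartheta=0$. Then $Q_{u,\vartheta}$ is a mixture of models in $H_0$. By Proposition 5.2 (iii),

$$|\pi_n(u)-\alpha|\le\Delta_n+n^{-\kappa},\qquad|u|\le\gamma_n.$$

The $k$th forward difference of $\pi_n$ at 0 with step $\gamma_n/k$ equals $(\gamma_n/k)^k\pi_n^{(k)}(u_n)$ for some $u_n\in[0,\gamma_n]$. Hence

$$(\gamma_n/k)^k\,\big(|\pi^{(k)}(0)|+o(1)\big)\le2^k(\Delta_n+n^{-\kappa}),$$

which proves the theorem. □

**Proof of Corollary 4.2.** Reject $H_0$ when $\Phi(y)\notin[\underline\theta_n,\overline\theta_n]$. The level error of this test is at most the coverage error. With $z=z_{1-\alpha/2}$, its local power is

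$$\pi(u)=1-\Phi(z-u/\sigma)+\Phi(-z-u/\sigma).$$

Thus $\pi''(0)=2z\phi(z)/\sigma^2>0$, and Theorem 4.1 applies with $k=2$. By Theorem 3.2, the intervals $\hat\theta_n\pm z\hat s_n$ are asymptotically normal with $\sigma^2=\sigma_\Phi^2/(1-\lambda)$, and their coverage error over $\mathcal P$ is $O(\delta_n^2)$. □
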